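\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathbb M}
\newcommand{\V}{\mathcal V}
\newcommand{\A}{\mathcal A}
\newcommand{\act}{\triangleright}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{\Large Pairwise Zero Counts Do Not Bound the Dimension\\ of a Cooperative Tridiagonal Realization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a cooperative tridiagonal system with $n$ state variables, the first coordinates (outputs) of two solutions cross at most $n-1$ times. Weiss and Margaliot (2018) used this bound to generalize the convergence theorems of Smillie and Smith. We ask about its converse. If $N$ smooth signals in general position pairwise cross at most $k$ times, how many state variables are needed to produce all of them as outputs of one such system, possibly nonlinear and time-varying?

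We show that $k+1$ variables always suffice if and only if $k\le1$. For $k\ge3$ there is no bound in terms of $k$: the worst case needs more than $\sqrt N$ variables, and at most $k(N-1)+1$. If the system must be time-invariant, then a single signal that has two turning points and meets each of its time shifts at most three times may need arbitrarily many variables. The lower bounds come from a sharp extension of the zero count to many solutions. An output makes at most $n-1$ monotone laps through the outputs of any finite family of solutions whose pairwise differences stay in the domain of continuity of the number of sign variations.
\end{abstract}

\section{Introduction}

Let $\M$ [$\M^+$] be the class of $n\times n$ tridiagonal matrices whose super- and sub-diagonal entries are nonnegative [positive]. We call the system
\begin{equation}\label{eq:sys}
\dot x(t)=f(t,x(t)),\qquad y(t)=x_1(t),
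\end{equation}
a \emph{chain of length $n$} if $x\in\R^n$ and the Jacobian $J:=\partial f/\partial x$ takes values in $\M$. It is a \emph{strong chain} if $J$ takes values in $\M^+$. The scalar signal $y$ is the \emph{output} of the solution $x$.

Smillie~\cite{smillie} proved that bounded solutions of smooth time-invariant strong chains converge, and Smith~\cite{smith} proved entrainment in the periodic case. Margaliot and Sontag~\cite{MS} traced both theorems to the work of Schwarz~\cite{schwarz} on totally positive differential systems. Weiss and Margaliot~\cite{WM} replaced strong cooperativity by an observability-type condition. Their proof rests on one property of outputs: \emph{the difference of two outputs of a chain of length $n$ has at most $n-1$ isolated zeros}.

This property can also be read as a test on data. If two measured responses cross $k$ times, then a chain that explains both has length at least $k+1$. It is natural to ask how much this test misses. Given signals $y^1,\dots,y^N$ that pairwise cross at most $k$ times, are they outputs of a chain of length $k+1$? If not, does some length depending only on $k$ suffice?

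There are reasons to expect a positive answer. Consider an $n$-dimensional linear space of smooth functions on a compact interval, in which every nonzero element has at most $n-1$ zeros counted with multiplicity. By P\'olya's factorization~\cite{polya,coppel}, this is the output space of a linear chain of length $n$. In our problem the chain may be nonlinear, and only finitely many signals have to be matched.

Here we show that, for smooth signals in general position, length $k+1$ always suffices exactly when $k\le1$. For $k\ge3$ the second question also has a negative answer. For every $n\ge2$, the $n^2$ signals
\[
1,\ 2,\ \dots,\ n,\qquad t-\tfrac14\sin(2\pi t)-jn\quad(0\le j<n^2-n),
\]
taken on a long enough interval, pairwise cross at most three times and are not outputs of any chain of length $n$. We prove a similar result for a single signal and time-invariant chains. For $k=2$ we do not know whether some fixed length suffices.

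The obstruction is already visible in a strong chain with $n=3$. Let $a^1,a^2,b$ be solutions whose outputs start in the order $a^1_1<b_1<a^2_1$. Suppose that $b_1$ dips below $a^1_1$ and returns, and later rises above $a^2_1$ and returns. Every crossing of two outputs removes a sign variation from the difference of the two states. This determines the first two rows of the following table, and the third row is their sum.
\begin{center}
\begin{tabular}{c|cc}
& before & after\\ \hline
$b-a^1$ & $(+,-,+)$ & $(+,+,+)$\\
$a^2-b$ & $(+,-,+)$ & $(+,+,+)$\\
$a^2-a^1$ & $(+,-,+)$ & $(+,+,+)$
\end{tabular}
\end{center}
Thus $a^2-a^1$ loses its sign variations even if the outputs of $a^1$ and $a^2$ never meet, and no other solution can repeat the excursion of $b$ at a later time. Our first result extends this to every $n$: in a strong chain, if an output makes $n$ monotone laps through the outputs of a family of solutions, then some pair \emph{within the family} must lose a sign variation. The proof uses a Lyapunov function whose values are homeomorphisms of the line.

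Several ingredients come from earlier work. Ghrist, van den Berg, and Vandervorst~\cite{GVV} viewed several states of a tridiagonal system as the strands of a positive braid that is simplified by the flow. They used this to force equilibria relative to a stationary family of strands. We adopt their viewpoint, but our family moves, and we study the signals at one end of the chain. Labeling strands by means of a self-distributive operation is a standard construction~\cite{brieskorn,dehornoy}. The word ``lap'' is taken from Matano~\cite{matano}, who counted the monotone pieces of a spatial profile.

Curves that pairwise cross three times appear in the work of Tamaki and Tokuyama~\cite{TT}, who showed that they can form quadratically many non-overlapping lenses. Subquadratic bounds are known for curves that cross at most twice~\cite{TT,MT}, for graphs of polynomials of bounded degree~\cite{chan}, and for algebraic curves of bounded degree~\cite{SZ}. As a further application, we obtain a subquadratic bound for the outputs of an arbitrary chain of fixed length. Its exponent is weaker than those known for the special classes.

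Section~\ref{sec:pre} recalls the zero count and describes the labeling. The results are stated and proved in Section~\ref{sec:main}, and Section~\ref{sec:con} lists two open problems.

\section{Preliminaries}\label{sec:pre}

Throughout, $f$ and $J$ are continuous on $[0,T]\times\Omega$, where $\Omega\subseteq\R^n$ is open and convex. Solutions are defined on $[0,T]$. Superscripts enumerate solutions or signals, and subscripts denote coordinates.

If $a,b$ are solutions of a chain, then $z:=a-b$ satisfies $\dot z=A(t)z$, where
\[
A(t):=\int_0^1J\big(t,ra(t)+(1-r)b(t)\big)\,dr\in\M.
\]
For a strong chain, $A(t)\in\M^+$. The number of sign variations is continuous on the open set
\[
\V:=\{z\in\R^n:\ z_1z_n\ne0,\text{ and }z_{i-1}z_{i+1}<0\text{ whenever }z_i=0\}.
\]
We call $t$ an \emph{exceptional time} of the pair $a,b$ if $a(t)-b(t)\notin\V$. Applied to the equation for $z$, the known linear results read as follows.

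\begin{Theorem}[\cite{schwarz,MS,WM}]\label{thm:known}
The difference of two outputs of a chain of length $n$ has at most $n-1$ isolated zeros in $(0,T)$. In a strong chain, two distinct solutions have at most $n-1$ exceptional times.
\end{Theorem}

\begin{Remark}\label{rem:strong}
Adding $\varepsilon(x_{i-1}+x_{i+1})$ to $f_i$, where $\varepsilon>0$ and $x_0=x_{n+1}=0$, turns a chain into a strong chain. For small $\varepsilon$, finitely many given solutions persist on $[0,T]$ and change uniformly little. We may therefore assume that the chain is strong whenever our hypotheses are finitely many strict inequalities between outputs, at given times or on compact intervals. A chain can also be lengthened, without changing its outputs, by appending equations $\dot x_i=0$.
\end{Remark}

\subsection{Orders, swaps, and labels}

Let $X=\A\cup\{b\}$ be a finite set with a distinguished element $b\notin\A$. A \emph{swap} changes a linear order on $X$ by interchanging two adjacent elements $u<v$. We then say that $u$ \emph{rises over} $v$.

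Let $G$ be the set of increasing homeomorphisms $g:\R\to\R$ with $g(w)\ge w$ for all $w$. Products of maps denote composition, and inequalities between maps are pointwise. A \emph{labeling} assigns a map in $G$ to each element of $\A$, and a real number to $b$. For $g,h\in G$ and $w\in\R$, put
\[
g\act h:=ghg^{-1}\in G,\qquad g\act w:=g(w),\qquad w\act h:=h.
\]
Swaps act on labelings by the following rule. When $u$ rises over $v$, the label $\ell_v$ is replaced by $\ell_u\act\ell_v$, and all other labels are kept.

Any order $\pi$ can be changed into any order $\pi'$ by a sequence of swaps in which no pair is interchanged twice. Let $R(\pi,\pi')$ be the resulting map on labelings.

\begin{Lemma}\label{lem:transport}
The map $R(\pi,\pi')$ does not depend on the chosen sequence. Moreover:
\begin{enumerate}
\item[(i)] The new labels of $\A$ do not depend on the old label $w$ of $b$. The new label of $b$ is increasing in $w$ and is at least $w$. A swap involving $b$ changes no label of $\A$.
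\item[(ii)] The product $\ell_{c_1}\cdots\ell_{c_q}$, where $c_1<\dots<c_q$ is the current order of $\A$, is unchanged by swaps.
\item[(iii)] Suppose that $\pi'$ is obtained from $\pi$ by one swap, and that an order $\lambda$ agrees with $\pi'$ on the swapped pair. Then
\[
R(\pi,\lambda)=R(\pi',\lambda)R(\pi,\pi'),\qquad
R(\lambda,\pi)=R(\pi',\pi)R(\lambda,\pi').
\]
\end{enumerate}
\end{Lemma}

{\sl Proof of Lemma~\ref{lem:transport}.}
By the word property of the symmetric group~\cite[Thm.~3.3.1]{BB}, any two such sequences are connected by two kinds of replacements. The first exchanges two consecutive swaps of disjoint pairs, which has no effect on the labels. The second exchanges the two ways of reversing three adjacent elements $u<v<s$. Both ways give $u$ the label $\ell_u$ and $v$ the label $\ell_u\act\ell_v$. They give $s$ the labels
\[
\ell_u\act(\ell_v\act\ell_s)\qquad\text{and}\qquad(\ell_u\act\ell_v)\act(\ell_u\act\ell_s).
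\]
Both equal $\ell_v\act\ell_s$ if $u=b$, both equal $\ell_u\act\ell_s$ if $v=b$, and both equal $(\ell_u\ell_v)\act\ell_s$ otherwise.

Property (i) is immediate from the rule, and (ii) follows from $gh=(ghg^{-1})g$. In (iii), the sequences between $\pi'$ and $\lambda$ do not interchange the swapped pair, so that swap can be added at the appropriate end.\done

\section{Main results}\label{sec:main}

We first bound the number of times that one output can change direction relative to a whole family of outputs.

\begin{Definition}
Solutions $a^1,\dots,a^q$ of a chain form a \emph{calm} family on an interval $I$ if no two of them have an exceptional time in $I$.
\end{Definition}

The outputs of a calm family do not meet in $I$, so we can number them in increasing order. Their interior coordinates may cross.

\begin{Definition}
Let $y^1<\dots<y^q$ be signals on $I$. The \emph{rank} of a signal $y$ among them is $\rho(t):=|\{j:y^j(t)<y(t)\}|$, defined at the times when $y(t)\ne y^j(t)$ for all $j$. We say that $y$ \emph{makes $m$ laps} if there are such times $t_0<\dots<t_m$ in $I$ for which the numbers $\rho(t_l)-\rho(t_{l-1})$ are nonzero and alternate in sign.
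\end{Definition}

\begin{Theorem}\label{thm:lap}
Let $a^1,\dots,a^q$ be solutions of a chain of length $n\ge2$ that form a calm family on $I$. Then, on $I$, the output of any solution $b$ makes at most $n-1$ laps among their outputs.
\end{Theorem}

\begin{Remark}
For $q=1$ this is the known bound on the number of sign changes of $b_1-a^1_1$. Applying that bound to each $a^j$ separately gives only $q(n-1)$ laps. The value $n-1$ is attained for every $q$. Indeed, the outputs of the chain $\dot x_i=x_{i+1}$ ($i<n$), $\dot x_n=0$, are the polynomials of degree less than $n$. The solutions with outputs $\varepsilon j(1+t)^{n-1}$, $j=1,\dots,q$, form a calm family on $[0,T]$. For small $\varepsilon>0$, a polynomial with $n-1$ simple zeros in $(0,T)$ makes $n-1$ laps among them.
\end{Remark}

The proof uses two lemmas. Let $\A=\{a^1,\dots,a^q\}$ and $X=\A\cup\{b\}$. A \emph{configuration} is a sequence $S=(\pi_1,\dots,\pi_n)$ of linear orders on $X$, and $\pi_i$ is called the order at \emph{site} $i$. A \emph{move} is a swap at one site, in which $u$ rises over $v$, subject to two conditions:
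\begin{enumerate}
\item[(M1)] $u>v$ at one or both of the neighboring sites;
\item[(M2)] if $u,v\in\A$, then the site has two neighbors, and $u>v$ at exactly one of them.
\end{enumerate}
In particular, moves never change the order of $\A$ at the first site, which we take to be $a^1<\dots<a^q$. The \emph{rank} of a configuration is the number of elements below $b$ at the first site.

\begin{Lemma}\label{lem:discrete}
In the setting of Thm.~\ref{thm:lap}, let $t_0<\dots<t_m$ be times in $I$ at which the rank $\rho$ of $b_1$ is defined. There is a finite sequence of configurations, each obtained from the preceding one by a move, whose ranks start at $\rho(t_0)$ and pass through $\rho(t_1),\dots,\rho(t_m)$ in this order.
\end{Lemma}

{\sl Proof of Lemma~\ref{lem:discrete}.}
Let $K\subset\Omega$ be a compact convex set whose interior contains the $q+1$ trajectories. Divide $[t_0,t_m]$ into steps of length $h$. At each grid time $\tau$, update the coordinates one at a time by applying the maps
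\[
E_{\tau,i}(x):=x+hf_i(\tau,x)e^i,\qquad i=1,\dots,n,
\]
where $e^i$ is the $i$th unit vector. A full step sends $x$ to $x+hf(\tau,x)+O(h^2)$. As for Euler's method, all iterates, including the intermediate ones, approach the exact solutions uniformly when $h$ and the initial errors tend to zero.

Take $h$ so small that $h|J_{ii}|<1$ on $[0,T]\times K$ for all $i$. Then each $E_{\tau,i}$ is a local diffeomorphism in the interior of $K$. After an arbitrarily small change of the initial points, we may therefore assume that at no stage do two of the $q+1$ iterates have the same $i$th coordinate, for any $i$. Ordering the iterates by each coordinate gives a configuration at every stage. If the approximation is close enough, its rank at the grid time nearest to $t_l$ is $\rho(t_l)$.

The map $E_{\tau,i}$ changes only $\pi_i$. Carry out this change by swaps, interchanging no pair twice, and suppose that $u$ rises over $v$. Let $z$ and $z'$ be the difference of the iterates of $u$ and $v$ before and after the update. Then $z_i<0<z_i'$ and
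\[
z_i'=(1+hB_{ii})z_i+hB_{i,i-1}z_{i-1}+hB_{i,i+1}z_{i+1}.
\]
Here $B\in\M$ is the average of $J$ over a segment in $K$, and terms with index $0$ or $n+1$ are absent. Hence $z_{i-1}>0$ or $z_{i+1}>0$, which is (M1).

Now let $u,v\in\A$. The exact differences $u(t)-v(t)$, $t\in[t_0,t_m]$, form a compact subset of the open set $\V$. For a close enough approximation, the segment from $z$ to $z'$ thus lies in $\V$. Only the $i$th entry varies on this segment, and it vanishes somewhere. Hence $1<i<n$ and $z_{i-1}z_{i+1}<0$, which is (M2).\done

\medskip
Next we define the Lyapunov function. Fix $g_1,\dots,g_q\in G$. Given a configuration $S$ and $w\in\R$, label $a^j$ by $g_j$ and $b$ by $w$, and apply
\begin{equation}\label{eq:RS}
R_S:=R(\pi_{n-1},\pi_n)\cdots R(\pi_2,\pi_3)R(\pi_1,\pi_2).
\end{equation}
Let $\Psi_S(w)$ be the resulting label of $b$. By Lemma~\ref{lem:transport}(i), $\Psi_S$ is increasing and $\Psi_S(w)\ge w$. This definition and the next lemma apply to configurations with any number of sites.

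\begin{Lemma}\label{lem:mono}
Let $S'$ be obtained from $S$ by a move. If $a^j$ rises over $b$ at the first site, then $\Psi_{S'}\,g_j=\Psi_S$. For every other move, $\Psi_{S'}\le\Psi_S$.
\end{Lemma}

{\sl Proof of Lemma~\ref{lem:mono}.}
Suppose that the move changes $\pi$ to $\pi'$, with $u$ rising over $v$. Put $R_+:=R(\pi,\pi')$ and $R_-:=R(\pi',\pi)$. Let $\lambda$ and $\mu$ be the orders at the preceding and following sites, when these exist. In each case we use Lemma~\ref{lem:transport}(iii), with $\pi$ and $\pi'$ interchanged when necessary.

Consider first an interior site. The move replaces the factor $R(\pi,\mu)R(\lambda,\pi)$ in~\eqref{eq:RS} by $R(\pi',\mu)R(\lambda,\pi')$. If $u>v$ in $\mu$ only, both factors equal $R(\pi',\mu)R_+R(\lambda,\pi)$. If $u>v$ in $\lambda$ only, both equal $R(\pi,\mu)R_-R(\lambda,\pi')$. In these cases $\Psi_{S'}=\Psi_S$. If $u>v$ in both orders, the old factor equals
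\[
R(\pi',\mu)\,R_+R_-\,R(\lambda,\pi').
\]
By (M2), $b\in\{u,v\}$. Thus $R_+R_-$ keeps the labels of $\A$ and does not decrease the label of $b$. Lemma~\ref{lem:transport}(i) gives $\Psi_{S'}\le\Psi_S$.

At an end site, (M2) again gives $b\in\{u,v\}$. At the last site, $R_S=R_-R_{S'}$, so $\Psi_{S'}\le\Psi_S$. At the first site, $R_S=R_{S'}R_+$. Here $R_+$ changes nothing if $u=b$, and replaces $w$ by $g_j(w)$ if $u=a^j$.\done

\medskip
{\sl Proof of Thm.~\ref{thm:lap}.}
Suppose that $b_1$ makes $n$ laps, at times $t_0<\dots<t_n$. The change of variables $x\mapsto-x$ preserves chains and calm families, so we may assume that the last lap descends. Take the sequence of configurations given by Lemma~\ref{lem:discrete}. Let $S=(\pi_1,\dots,\pi_n)$ be its first term, and put
\[
r:=\rho(t_0),\qquad m:=\lfloor n/2\rfloor,\qquad \delta:=g_1g_2\cdots g_q.
\]

We begin by bounding $\Psi_S$. Add a site $0$ whose order $\pi_0$ agrees with $\pi_1$ on $\A$, with $b$ at the top if $n$ is even and at the bottom if $n$ is odd. For $\hat S:=(\pi_0,\pi_1,\dots,\pi_n)$ we have
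\begin{equation}\label{eq:hat}
\Psi_{\hat S}=\begin{cases}\Psi_S\,g_{r+1}\cdots g_q,& n\text{ even},\\ \Psi_S,& n\text{ odd}.\end{cases}
\end{equation}
Let $S^*$ have the same orders on $\A$ as $\hat S$, with $b$ at the top at the sites $i\equiv n\pmod2$ and at the bottom at the other sites. For $i=n,n-1,\dots,1$ in turn, slide $b$ directly to its place in $\pi_i$. Every swap is a move, because $b$ is still at the opposite extreme at site $i-1$. This changes $S^*$ into $\hat S$ without touching site $0$, so $\Psi_{\hat S}\le\Psi_{S^*}$.

To compute $\Psi_{S^*}$, pass from each site to the next by first sliding $b$ and then rearranging $\A$. A passage from the bottom to the top keeps the label of $b$. By Lemma~\ref{lem:transport}(ii), a passage from the top to the bottom applies $\delta$ to it. There are $m$ passages of the second kind. Therefore
\begin{equation}\label{eq:init}
\Psi_{\hat S}\le\delta^m.
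\end{equation}

The ranks of our configurations form a walk on $\{0,\dots,q\}$ that starts at $r$ and, apart from pauses, has steps $\pm1$. If $n$ is even, precede it by the descent from $q$ to $r$. Write down the letter $j$ whenever this walk steps from $j$ to $j-1$, and call the resulting word $\omega_1\dots\omega_L$. A move produces the letter $j$ exactly when $a^j$ rises over $b$ at site $1$. If $S'$ is the last configuration, then Lemma~\ref{lem:mono}, \eqref{eq:hat}, and~\eqref{eq:init} yield
\begin{equation}\label{eq:word}
g_{\omega_L}\cdots g_{\omega_1}\ \le\ \Psi_{S'}\,g_{\omega_L}\cdots g_{\omega_1}\ \le\ \Psi_{\hat S}\ \le\ (g_1\cdots g_q)^m.
\end{equation}

The word does not depend on the maps $g_j$, so we may now choose these maps to fit it. For an integer $l$, let $\varphi_j(l):=l+1$ if $0\le l<L$ and $\omega_{l+1}=j$, and let $\varphi_j(l):=l$ otherwise. Extend $\varphi_j$ affinely between consecutive integers. It is continuous and nondecreasing, and $\varphi_j(w)\ge w$. Hence $g_j(w):=(1-\eta)\varphi_j(w)+\eta w$ belongs to $G$ for $\eta\in(0,1)$. Evaluating~\eqref{eq:word} at $0$ and letting $\eta\to0$ gives
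\[
L\le(\varphi_1\cdots\varphi_q)^m(0).
\]
If $\varphi_1\cdots\varphi_q$ maps an integer $l$ to $l'>l$, then $\omega_{l+1}>\dots>\omega_{l'}$, since the maps are applied in order of decreasing index. Thus the word is a concatenation of at most $m$ strictly decreasing words.

On the other hand, the walk has $m+1$ descending laps separated by ascending laps. For $n=2m+1$ this holds because the last of the $n$ laps descends. For $n=2m$ the first of the $n$ laps ascends, so $r<q$, and the added descent supplies one more descending lap. If an upward step occurs between the downward steps recorded by $\omega_l$ and $\omega_{l+1}$, then $\omega_{l+1}\ge\omega_l$. This happens for at least $m$ values of $l$. At least $m+1$ strictly decreasing words are therefore needed, a contradiction.\done

\medskip
An exceptional time of two solutions with a common period would recur in every period. Thms.~\ref{thm:known} and~\ref{thm:lap} therefore restrict the transients in Smith's entrainment theorem.

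\begin{Corollary}
In a strong chain of length $n\ge2$ defined for all $t\ge0$, every output makes at most $n-1$ laps among the outputs of any finite set of periodic solutions with a common period.
\end{Corollary}

\subsection{Applications to realization}

Call a finite family of $C^\infty$ signals on $[0,T]$ \emph{regular} if signals meet only in $(0,T)$, two signals have different derivatives wherever they meet, and no three meet at one point. Its \emph{realization length} is the least length of a chain that has all the signals among its outputs. Let $\nu_k(N)$ be the supremum of the realization length over all $T$ and all regular families of $N$ signals that pairwise cross at most $k$ times. The converse of the zero count would say that $\nu_k(N)=k+1$.

\begin{Theorem}\label{thm:real}
Let $N\ge2$. For every $k\ge0$ we have $\nu_k(N)\le k(N-1)+1$. Furthermore:
\begin{enumerate}
\item[(a)] $\nu_0(N)=1$ and $\nu_1(N)=2$;
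\item[(b)] $\nu_2(N)\ge4$ if $N\ge5$;
\item[(c)] $\nu_k(N)>\sqrt N$ if $k\ge3$.
\end{enumerate}
\end{Theorem}

Calmness cannot be read off the outputs, so we first derive a test that involves outputs only. We say that a signal \emph{weaves} through $y^1<\dots<y^q$ on an interval if, at $4q$ increasing times in that interval, its rank takes the values
\[
0,1,0,1,\quad 1,2,1,2,\quad\dots,\quad q-1,q,q-1,q.
\]

\begin{Lemma}\label{lem:weave}
Let $y^1<\dots<y^q$ be outputs of a chain of length $n\ge2$ on $[0,T]$. Suppose that on each of $p$ disjoint intervals some output weaves through them. Then
\begin{equation}\label{eq:weave}
p\,(2q-n+2)\le(n-1)(n-2)(q-1).
\end{equation}
In particular, this cannot happen with $q=n$ and $p=n^2-n$.
\end{Lemma}

{\sl Proof of Lemma~\ref{lem:weave}.}
By Remark~\ref{rem:strong}, we may assume that the chain is strong. Let $a^i$ be a solution with output $y^i$. For each of the $p$ intervals, form a graph on $\{1,\dots,q\}$ by joining $i$ and $j$ if $a^i,a^j$ have an exceptional time in that interval. An independent set of size $d\ge1$ is a calm family, and the weaving output makes $2d+1$ laps among its outputs. Thm.~\ref{thm:lap} gives $d\le r:=(n-2)/2$. If $n\le3$, this forces $p=0$.

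Let $n\ge4$. By Tur\'an's theorem~\cite{bollobas}, a graph on $q$ vertices with independence number at most $r$ has at least $q(q-r)/(2r)$ edges. By Thm.~\ref{thm:known}, each pair is an edge in at most $n-1$ of the graphs. Hence $pq(q-r)/(2r)\le(n-1)\binom q2$, which is~\eqref{eq:weave}.\done

\begin{Example}\label{exa:grid}
Let $\psi(t):=t-\frac14\sin(2\pi t)$. All solutions of $\psi(t)=c$ lie in $[c-\frac14,c+\frac14]$. This interval contains at most two zeros of $\dot\psi$, so $\psi$ takes every value at most three times. It takes an integer value $l$ at the times $l$ and $l\pm\frac14$, with nonzero derivative. On $[0,pq+1]$, consider the signals
\[
y^i(t):=i\quad(1\le i\le q),\qquad \bar y^j(t):=\psi(t)-(j-1)q\quad(1\le j\le p).
\]
They form a regular family. Each $\bar y^j$ crosses each $y^i$ three times, and there are no other crossings. At the times $l-\frac13,\,l-\frac18,\,l+\frac18,\,l+\frac13$, the function $\psi-l$ has signs $-,+,-,+$ and modulus less than one. Hence $\bar y^j$ weaves through $y^1,\dots,y^q$ on
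\[
I_j:=\big[(j-1)q+\tfrac23,\ jq+\tfrac13\big],
\]
and these $p$ intervals are disjoint.\done
\end{Example}

The upper bounds rely on the following construction.

\begin{Lemma}\label{lem:interp}
Let $y^1,\dots,y^N$ be a regular family, and let $\xi^1,\dots,\xi^N$ be smooth functions on $[0,T]$. Suppose that $(\xi^i-\xi^j)(\dot y^i-\dot y^j)>0$ at every crossing of $y^i$ and $y^j$. Then there are smooth functions $\alpha>0$ and $\beta$ on $[0,T]\times\R$ such that
\[
\dot y^j=\alpha(t,y^j)\,\xi^j+\beta(t,y^j),\qquad j=1,\dots,N.
\]
\end{Lemma}

{\sl Proof of Lemma~\ref{lem:interp}.}
There are finitely many crossing points, and each belongs to one pair $i,j$. Choose a smooth $\alpha>0$ that equals $(\dot y^i-\dot y^j)/(\xi^i-\xi^j)$ at each such point. Then the functions $v^j:=\dot y^j-\alpha(t,y^j)\xi^j$ satisfy $v^i=v^j$ whenever $y^i=y^j$. We need a smooth $\beta$ with $\beta(t,y^j(t))=v^j(t)$ for all $j$. Near a point on no graph take $\beta=0$, and near a point on the graph of $y^j$ alone take $\beta=v^j(t)$. Near a crossing of $y^i$ and $y^j$ take
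\[
\beta(t,s)=v^i(t)+\big(s-y^i(t)\big)\frac{v^j(t)-v^i(t)}{y^j(t)-y^i(t)}.
\]
This is smooth, because the denominator has a simple zero at which the numerator vanishes. A partition of unity joins the local choices.\done

\medskip
{\sl Proof of Thm.~\ref{thm:real}.}
If $k=0$, Lemma~\ref{lem:interp} with $\xi^j=0$ gives a chain of length one. For $n\ge2$, if the lemma applies with polynomials $\xi^j$ of degree at most $n-2$, then all the signals are outputs of the chain
\begin{equation}\label{eq:cascade}
\dot x_1=\alpha(t,x_1)x_2+\beta(t,x_1),\qquad \dot x_i=x_{i+1}\quad(1<i<n),\qquad \dot x_n=0.
\end{equation}
For $k\ge1$, the signal $y^j$ takes part in at most $k(N-1)$ crossings. Let $\xi^j$ be a polynomial of degree less than $k(N-1)$ that equals $\dot y^j$ at these times. This gives $\nu_k(N)\le k(N-1)+1$.

If $k=1$, the constants $\xi^j:=y^j(T)$ satisfy the hypothesis of the lemma, since a signal that crosses another from below stays above it. So $\nu_1(N)\le2$. Two crossing signals need length at least two by Thm.~\ref{thm:known}. This proves (a).

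For the lower bounds, note that a regular family can be enlarged by adding large constants, so $\nu_k(N)$ is nondecreasing in $N$. To prove (b), let $\chi(t):=5t/(2+2t^2)$. On $[0,24]$, take the constants $\pm1$ and the signals $\chi(t-\theta)$, $\theta\in\{4,12,20\}$. The function $\chi$ takes every value at most twice, and it equals $\pm1$ at $\pm\frac12$ and $\pm2$. Two of its shifts meet exactly where $(t-\theta)(t-\theta')=1$. This equation has two simple roots, both in $(0,24)$, at which the signals have modulus less than one. So the five signals form a regular family and pairwise cross at most twice.

At the times $\theta-3,\theta-1,\theta+1,\theta+3$, the rank of $\chi(t-\theta)$ among the two constants is $1,0,2,1$. These are three laps. Suppose that the five signals are outputs of a chain of length three, and perturb it as in Remark~\ref{rem:strong}. The two solutions that correspond to the constants have at most two exceptional times, so they are calm on one of the three disjoint intervals $[\theta-3,\theta+3]$. This contradicts Thm.~\ref{thm:lap}.

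For $N\le3$, (c) follows from (a). For $N\ge4$, put $n:=\lfloor\sqrt N\rfloor$ and use Example~\ref{exa:grid} with $q=n$ and $p=n^2-n$. By Lemma~\ref{lem:weave} and Remark~\ref{rem:strong}, these $n^2$ signals are not outputs of a chain of length at most $n$. Thus $\nu_k(N)\ge n+1>\sqrt N$.\done

\begin{Remark}
The Jacobian of~\eqref{eq:cascade} has a positive super-diagonal and a zero sub-diagonal, a structure allowed in~\cite{WM} but not in~\cite{smillie,smith}. For the lower bounds it is essential that the output is an end coordinate. All the signals of Example~\ref{exa:grid} occur as the \emph{middle} coordinate of the chain $\dot x_1=0$, $\dot x_2=(1+\dot\psi(t))x_1+x_3$, $\dot x_3=0$, with $(x_1,x_3)$ equal to $(0,0)$ or $(1,-1)$.
\end{Remark}

In a time-invariant chain, every time shift of a solution is again a solution. The zero count then bounds the number of turning points of a single output and the number of its crossings with each of its shifts. These numbers do not control the length either.

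\begin{Theorem}\label{thm:auto}
For every $n\ge2$ there is a $C^\infty$ signal $Y$ on a compact interval with the following properties. Its derivative has exactly two zeros. For every $\tau>0$, the equation $Y(s+\tau)=Y(s)$ has at most three solutions $s$. Yet $Y$ is not an output of any time-invariant chain of length at most $n$.
\end{Theorem}

{\sl Proof of Thm.~\ref{thm:auto}.}
Let $q:=n$, $p:=n^2-n$, $\ell:=pq+1$, $\varepsilon:=1/(2\ell)$, and $\Theta:=\ell+6$. On $[0,\Theta+\ell]$, set
\[
Y(t):=t\quad(0\le t\le\ell+2),\qquad Y(\Theta+t):=t+\varepsilon\psi(t)\quad(0\le t\le\ell).
\]
Both expressions have positive derivative. Join them smoothly so that $\dot Y$ vanishes only at $\ell+3$ and $\ell+4$, and is negative in between. These two times divide $Y$ into three strictly monotone pieces.

Fix $\tau>0$. If $Y(s+\tau)=Y(s)$, then $s$ and $s+\tau$ lie in different pieces. Two adjacent pieces have opposite monotonicity, so they contribute at most one solution, and only when $\tau\le\Theta-2$. Suppose that $s$ lies in the first piece and $s+\tau$ in the third. Since $Y(s)\ge0$, we have $s+\tau=\Theta+t$ with $t\in[0,\ell]$. Then $Y(s)\le\ell+\frac12$, so $Y(s)=s$ and
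\[
\tau=\Theta-\varepsilon\psi(t)>\Theta-1.
\]
This equation has at most three solutions $t$. The two ranges of $\tau$ are disjoint, so there are at most three solutions in all.

Suppose that $Y$ is the output of a solution $x$ of a time-invariant chain of length $n$. Put $\theta_j:=\varepsilon(j-1)q<\frac12$ for $1\le j\le p$. On $[0,\ell]$, the solutions $x(t+\varepsilon i)$, $1\le i\le q$, have outputs $t+\varepsilon i$. In the notation of Example~\ref{exa:grid}, the solution $x(\Theta+t-\theta_j)$ has output $t+\varepsilon\bar y^j(t-\theta_j)$ for $t\ge\theta_j$. This output weaves through the previous $q$ outputs on $\theta_j+I_j$. These $p$ intervals are disjoint and lie in $[0,\ell]$, contradicting Lemma~\ref{lem:weave}.\done

\subsection{Application to lenses}

In Example~\ref{exa:grid} the signals $\bar y^j$ are active one after another. Our last result shows that the length must grow for any timing, provided that there are enough double crossings.

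A \emph{lens} of two signals is a triple of times $t<t'<t''$ at which their difference is nonzero and alternates in sign. It \emph{starts} at $t$, and its \emph{span} is $[t,t'']$. A set of lenses is \emph{non-overlapping} if any two of them that involve a common signal have disjoint spans. With $p=q=N/2$, Example~\ref{exa:grid} has $N^2/4$ non-overlapping lenses.

\begin{Theorem}\label{thm:lens}
For every $n\ge2$ there is a constant $C_n$, depending only on $n$, such that $N$ outputs of a chain of length $n$ form at most $C_nN^{2-1/n^4}$ non-overlapping lenses.
\end{Theorem}

{\sl Proof of Thm.~\ref{thm:lens}.}
Choose a solution for each output. By Remark~\ref{rem:strong}, we may assume that the chain is strong. After moving the times of the lenses slightly, we may also assume that none of them is exceptional for any pair. By Thm.~\ref{thm:known}, each pair forms fewer than $n$ of the lenses. Keep one lens for each pair that has any, and let $H$ be the graph of these pairs. It suffices to bound the number of edges of $H$.

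We use the following fact.
\begin{quote}
$(*)$ If a family $Q$ is calm on an interval $I$, then a solution outside $Q$ has at most $n-1$ kept lenses with members of $Q$ that start in $I$.
\end{quote}
Indeed, if there were $n$, the first $n-1$ would have disjoint spans contained in $I$. Within each of these spans the rank among the outputs of $Q$ changes direction. This gives $n$ laps, contrary to Thm.~\ref{thm:lap}.

Put $s:=n^4$, $M:=(n-1)\binom s2+1$, and $s':=nM^s$. Suppose that $H$ contains a complete bipartite graph with parts $P$ and $P'$ of sizes $s$ and $s'$. Deleting the exceptional times of pairs in $P$ leaves at most $M$ intervals, on each of which $P$ is calm. For $b\in P'$, consider the map that sends $a\in P$ to the interval in which the lens of $a$ and $b$ starts. By $(*)$, this map takes at least $s/(n-1)$ values. There are at most $M^s$ maps, so some set $Q\subseteq P'$ of $n$ solutions share the same one.

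For each interval in the image of this map, some $a\in P$ has $n$ lenses with members of $Q$ that start there. By $(*)$, the interval contains an exceptional time of a pair in $Q$. Thm.~\ref{thm:known} now gives $s/(n-1)\le(n-1)\binom n2$, which is false. Thus $H$ contains no $K_{s,s'}$. By the K\H{o}v\'ari--S\'os--Tur\'an theorem~\cite{bollobas}, such a graph has $O(N^{2-1/s})$ edges, with a constant depending only on $s$ and $s'$.\done

\section{Conclusions}\label{sec:con}

The convergence theory of cooperative tridiagonal systems counts the crossings of two outputs at a time. We proved a sharp bound on the laps of one output through the outputs of a calm family, and showed that the pairwise counts do not capture the restrictions that follow from it. In particular, a regular family of $N$ signals that pairwise cross at most three times may require more than $\sqrt N$ state variables. The test in Lemma~\ref{lem:weave} uses only the order of the measured values, so it can rule out all chains of a given length without any knowledge of their vector fields.

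Two questions remain open. The first is the growth rate of $\nu_3(N)$, for which we have only $\sqrt N<\nu_3(N)\le3N-2$. The second is whether $\nu_2(N)$ is bounded as $N\to\infty$.

\end{document}
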